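# Learning over Distributed Features: The Exact Convergence Threshold of ADMM Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the features of a data set are split among $M$ parties, the parallel ADMM sharing algorithm trains a joint model while each party sends one number per sample in each round. We determine how large its penalty $\rho$ must be when the loss is $L$-smooth and possibly nonconvex. For convex regularizers, the threshold is $2L$ for one or two parties, $\sqrt7\,L$ for three, and $(3M-4)L/2$ for $M\ge4$. For arbitrary lower semicontinuous regularizers, it is $\max\{2,3M-2\}L$. Above the threshold we prove convergence to stationarity without rank assumptions, and below it we construct counterexamples. This corrects and strengthens a theorem of Hu, Liu, Kong and Niu. More generally, we find the convergence region, up to its boundary, for a family of proximal variants that includes the primal-dual hybrid gradient method.

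## 1 Introduction

Different organizations often record different attributes of the same individuals and cannot pool their records. For this setting, Hu, Liu, Kong and Niu [1] proposed an ADMM sharing algorithm in which all parties update their local models simultaneously and reveal only their local predictions. Their main theorem asserts convergence to stationary solutions under a nonconvex loss, with conditions on the penalty that do not involve the number of parties.

Simultaneous updates can overshoot, because parties with correlated features all correct the same error. Section 3.2 gives a least-squares problem that satisfies the assumptions of that theorem and on which the algorithm cycles. For which penalties, then, does the algorithm converge?

In this paper, we answer the question with matching sufficient conditions and counterexamples. The answer depends on the ratio $\rho/L$ and on a number $\kappa\le M$ that measures the overlap of the parties' feature spaces. The algorithm needs no modification. The data may be rank deficient, and the regularizers and constraint sets may be both nonsmooth and nonconvex.

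For $\rho>2L$, the boundary of the region is determined by an oscillation of period two, by a slow rotation, or by a superposition of the two. The superposition produces the constant $\sqrt7$. We also show that, with normalized data and the best admissible penalty, the worst-case iteration complexity of the algorithm has order $ML\Delta/\epsilon$, where $\Delta$ is the initial objective gap.

### 1.1 Related Work

**Nonconvex ADMM.** Hong, Luo and Razaviyayn [2] analyze the sharing problem with sequential updates. Themelis and Patrinos [3] obtain tight conditions for two-block ADMM and Douglas–Rachford splitting. The threshold $2L$ for $M=1$ is theirs.

**Parallel ADMM.** For convex problems, Deng et al. [4] prove convergence of Jacobi updates under near-orthogonality or with proximal terms. For nonconvex problems, Melo and Monteiro [5] obtain an $O(1/\epsilon)$ bound on the iterations needed for squared residual $\epsilon$, with sufficiently large proximal terms on every block. Maia, Monteiro and Silva [6] give an adaptive proximal method that needs no smooth last block. These works do not identify the threshold of the algorithm in [1].

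**Primal-Dual Methods.** The algorithm is a preconditioned primal-dual hybrid gradient (PDHG) method. When the loss and the regularizers are all convex, the tight condition of Ma et al. [7], applied to the dual problem, reads $\kappa<2(\rho/L+2)/3$. We show that this condition remains sufficient for nonconvex losses when $\rho\ge3L$, and we find the exact condition for smaller $\rho$. Nonconvex PDHG has been analyzed when strong convexity of one term compensates for the other [8], and when the loss is convex and the regularizer weakly convex [9]. We assume neither.

**Proof Techniques.** We use the interpolation inequality of [10] with an adjustable multiplier, a device that appears in [3]. Cycles on roots of unity were used for the heavy-ball method in [11]. The proof of Theorem 3 follows the frequency-domain viewpoint of integral quadratic constraints [12].

## 2 Empirical Risk Minimization over Distributed Features

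Party $m$ holds a matrix $D_m\in\mathbb R^{N\times d_m}$ and parameters $x_m\in\mathbb R^{d_m}$. With $D=[D_1,\dots,D_M]$, the problem is

$$\underset{x}{\text{minimize}}\quad F(x)=l(Dx)+G(x),\qquad G(x)=\sum_{m=1}^M g_m(x_m).\tag{1}$$

Here $g_m$ is the regularizer $\lambda R_m$ plus the indicator function of the constraint set $X_m$. As in the analysis of [1], the loss $l$ is a general smooth function on $\mathbb R^N$.

We write $\partial$ for the limiting subdifferential and $\|x\|_H^2=\langle x,Hx\rangle$. The set $Z^*$ of primal-dual stationary solutions consists of the triples with

$$-D^\top y\in\partial G(x),\qquad y=\nabla l(z),\qquad Dx=z.$$

## 3 The ADMM Sharing Algorithm

Given $\rho>0$ and symmetric matrices $P_m$, the updates are

$$x_m^{t+1}\in\operatorname*{argmin}_{x_m}\ g_m(x_m)+\langle y^t,D_mx_m\rangle+\frac\rho2\Big\|\sum_{k\ne m}D_kx_k^t+D_mx_m-z^t\Big\|^2+\frac12\|x_m-x_m^t\|_{P_m}^2,\tag{2}$$

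$$z^{t+1}=\operatorname*{argmin}_z\ l(z)-\langle y^t,z\rangle+\frac\rho2\|Dx^{t+1}-z\|^2,\qquad y^{t+1}=y^t+\rho(Dx^{t+1}-z^{t+1}).\tag{3}$$

The parties perform (2) in parallel, and a central node performs (3). **The algorithm of [1] is the case $P_m=0$.** We also allow nonzero and even indefinite $P_m$.

Let $H$ be block diagonal with blocks $\rho D_m^\top D_m+P_m$, and let $e^t=\rho(Dx^t-z^t)$. Expanding the square turns (2) into

$$x^{t+1}\in\operatorname*{argmin}_x\ G(x)+\langle y^t+e^t,Dx\rangle+\tfrac12\|x-x^t\|_H^2.\tag{4}$$

The coupling between the parties is measured by a number $\kappa>0$ such that

$$\rho D^\top D\preceq\kappa H.\tag{5}$$

If $P_m=0$ and $D\neq0$, the smallest such number is $\kappa=\|\sum_m\Pi_m\|\in[1,M]$, where $\Pi_m$ is the orthogonal projector onto the range of $D_m$. If $H=hI$, the method is PDHG with step sizes $1/h$ and $\rho$, and $\kappa=\rho\|D\|^2/h$.

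### 3.1 Convergence Analysis

**Assumption 1.**

1. The gradient $\nabla l$ is $L$-Lipschitz.
2. Each $g_m$ is proper and lower semicontinuous, (5) holds, and the subproblems (2) have minimizers.
3. $F_*:=\inf F>-\infty$.

Set $\omega=1$ for the class of convex $g_m$ and $\omega=2$ for the class of arbitrary $g_m$. Let $\alpha=\rho/L$ and $\alpha_0=(1+\sqrt{17})/2$, and define

$$K(\alpha)=\begin{cases}2\alpha^2/(\alpha+2),&2<\alpha\le\alpha_0,\\[2pt] 4(\alpha^2-4)/(\alpha^2-3),&\alpha_0\le\alpha\le3,\\[2pt] 2(\alpha+2)/3,&\alpha\ge3.\end{cases}$$

This function is continuous and strictly increasing, with $K(2+)=2$, $K(\sqrt7)=3$ and $K(3)=10/3$.

**Theorem 1.** *Let Assumption 1 hold, and suppose that*

$$\alpha>2\qquad\text{and}\qquad\omega\kappa<K(\alpha).$$

*Then the following hold from every starting point.*

1. $\sum_{t\ge1}\big(\|x^t-x^{t-1}\|_H^2+\|Dx^t-z^t\|^2+\operatorname{dist}(0,\partial F(x^t))^2\big)<\infty$.
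2. *Every limit point of $(x^t,z^t,y^t)$ lies in $Z^*$.*
3. *If $F$ has bounded sublevel sets, then the iterates are bounded and their distance to $Z^*$ tends to zero. If also $H\succ0$, and $l,g_1,\dots,g_M$ are definable in a common o-minimal structure, then the whole sequence converges.*

Definability holds, for example, for logistic and sigmoid losses with semialgebraic regularizers and constraints.

### 3.2 Tightness Analysis

Take $M=4$, $D_m=1$, $g_m=0$, $l(z)=z^2/2$ and $\rho=4$. Substitution in (2)–(3) with $P_m=0$ shows that

$$x_m^t=\tfrac38(-1)^t,\qquad z^t=y^t=(-1)^t$$

is a trajectory, and $|Dx^t-z^t|=1/2$ for all $t$. This instance satisfies Assumption 1 of [1], with subproblem moduli $4$ and $5$. Theorem 1 of [1] is therefore false as stated. The cause is the sign of the cross terms in its Lemma 3.

We say that the algorithm *fails* on an instance if, from some starting point, (3) has no solution or $Dx^t-z^t\not\to0$.

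**Theorem 2.** *Let $P_m=0$, and fix $M$, $\kappa\in[1,M]$ and $\omega\in\{1,2\}$. Suppose that $\alpha\le2$ or $\omega\kappa>K(\alpha)$. If $\omega=1$, suppose also that $\alpha\notin(2\sqrt2,3)$. Then the algorithm fails on an instance that satisfies Assumption 1 and has $\|\sum_m\Pi_m\|=\kappa$.*

*In this instance, the $D_m$ have orthonormal columns, the $X_m$ are polytopes, and the subproblems (2) are strongly convex. The $R_m$ are zero if $\omega=1$ and quadratic if $\omega=2$. For $\alpha>2$, the failing trajectory is periodic.*

Theorems 1 and 2 settle the class $\omega=2$. For convex regularizers they leave a short interval, which the next theorem closes. For $2\sqrt2<\alpha<3$, put $r=1/\alpha$ and $I=[1/\sqrt2,(\sqrt{10}-1)/3]$, and define

$$\nu(q)=\frac q{2(1-q^2)},\qquad f_1(q)=q+rq^2,\qquad f_2(q)=\frac{\nu(q)+\frac9{16\nu(q)}-3r}{1-4r^2},$$

$$p_c=\min_{q\in I}\max\{f_1(q),f_2(q)\},\qquad K_c(\alpha)=\alpha/p_c.$$

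**Theorem 3.** *Let $\omega=1$ and $2\sqrt2<\alpha<3$. If $\kappa<K_c(\alpha)$, then Parts 1 and 2 of Theorem 1 hold under Assumption 1. If $K_c(\alpha)<\kappa\le M$, then the conclusion of Theorem 2 holds. Moreover, $K(\alpha)\le K_c(\alpha)\le2(\alpha+2)/3$.*

The counterexamples are first constructed with $D=I$ and $H=hI$, so the same regions are exact for PDHG. For the algorithm of [1], we obtain the following.

**Corollary 1.** *Let $P_m=0$, and let $\tau_M$ be given by the table below. If $\rho>\tau_ML$, the conclusions of Theorem 1 hold for every $M$-party instance of the class that satisfies Assumption 1. If $\rho<\tau_ML$, the algorithm fails on some such instance.*

| | $M=1$ | $M=2$ | $M=3$ | $M\ge4$ |
|---|---|---|---|---|
| convex $g_m$ | $2$ | $2$ | $\sqrt7$ | $(3M-4)/2$ |
| arbitrary $g_m$ | $2$ | $4$ | $7$ | $3M-2$ |

*Furthermore, fix any data set with $\kappa=\|\sum_m\Pi_m\|\ge10/3$. The conclusions of Theorem 1 hold for all losses and convex $g_m$ satisfying Assumption 1 if and only if $\rho>(3\kappa-4)L/2$.*

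### 3.3 Iteration Complexity Analysis

We measure stationarity directly on problem (1), through

$$V^t=\operatorname{dist}(0,\partial F(x^t))^2,\qquad T(\epsilon)=\min\{t\ge1:V^t\le\epsilon\}.$$

Throughout the convergence region, summability gives $\min_{1\le t\le T}V^t=o(1/T)$. The next result gives the dependence on the number of parties.

**Theorem 4.** *Let Assumption 1 hold with $P_m=0$. Start from $x^0\in\operatorname{dom}G$, $z^0=Dx^0$ and $y^0=\nabla l(z^0)$, and put $\Delta=F(x^0)-F_*$. If $\rho=6ML$, then*

$$T(\epsilon)\le1+\frac{54\,ML\Delta\,\max_m\|D_m\|^2}{\epsilon}.$$

*Conversely, for all $\rho,\Delta>0$ and $0<\epsilon\le ML\Delta/2$, there is a convex instance with $\|D_m\|=1$ on which $T(\epsilon)>\rho\Delta/(4\epsilon)$. If $\rho\ge\tau_ML$, this exceeds $ML\Delta/(5\epsilon)$.*

## 4 Conclusion

We have determined the penalty threshold of parallel ADMM sharing under a smooth nonconvex loss, for every number of parties and every level of feature overlap. With four or more parties and convex regularizers, least squares is already a worst case.

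We have not classified every point on the boundary of the region. If the loss is required to be a sum over samples, all entries of the table remain exact except possibly $\sqrt7$. That entry then lies between $(3+\sqrt{57})/4\approx2.637$ and $\sqrt7\approx2.646$ (Section 5.4). Our results concern the noiseless algorithm and make no privacy claim.

## 5 Supplementary Materials

After dividing $l,G,y,\rho,P_m$ by $L$, we may assume that $L=1$ and $\rho=\alpha$. Throughout, $r=1/\alpha$. We use two published results.

**Interpolation [10].** Finitely many triples $(z_i,y_i,l_i)$ satisfy $l(z_i)=l_i$ and $\nabla l(z_i)=y_i$ for some function $l$ with $1$-Lipschitz gradient if and only if, for all $i,j$,

$$l_i-l_j\le\tfrac12\langle y_i+y_j,z_i-z_j\rangle+\tfrac14\big(\|z_i-z_j\|^2-\|y_i-y_j\|^2\big).\tag{6}$$

**Convergence of descent sequences [13, Theorem 2.9], [14].** Let $\Psi$ be proper, lower semicontinuous and definable. Suppose that, for some $C,C'>0$,

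$$\Psi(w^{t-1})-\Psi(w^t)\ge C\|w^t-w^{t-1}\|^2,\qquad \operatorname{dist}(0,\partial\Psi(w^t))\le C'\|w^t-w^{t-1}\|.$$

If $w^t\to w^*$ and $\Psi(w^t)\to\Psi(w^*)$ along a subsequence, then the whole sequence converges to $w^*$.

### 5.1 Proof of Theorem 1

Write

$$a^t=x^t-x^{t-1},\qquad u^t=Da^t,\qquad\zeta^t=z^t-z^{t-1},\qquad e_\pm^t=\tfrac12(e^t\pm e^{t-1}),$$

$$\Lambda^t=G(x^t)+l(z^t)+\langle y^t,Dx^t-z^t\rangle.$$

We omit the superscript $t$ when it is clear. For $t\ge1$, the updates (3) and (4) give

$$y^t=\nabla l(z^t),\qquad e^t=y^t-y^{t-1},\qquad\zeta=u-2re_-,$$

$$s^t:=-D^\top(y^{t-1}+e^{t-1})-Ha^t\in\partial G(x^t).$$

For a parameter $\mu$, set

$$B_0=\mu-r,\qquad B_1=\mu(1-4r^2),\qquad c=\tfrac32-4\mu r.$$

**Lemma 1.** *Let $\mu\ge1/4$. For $t\ge2$, we have $\Lambda^t-\Lambda^{t-1}\le Q^t$, where*

$$Q^t=-\tfrac1\omega\|a\|_H^2+\mu\|u\|^2+\langle u,-\tfrac12e_++ce_-\rangle-B_0\|e_+\|^2-B_1\|e_-\|^2-(2\mu-r)\langle e_+,e_-\rangle.$$

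*This also holds for $t=1$ if $x^0\in\operatorname{dom}G$ and $y^0=\nabla l(z^0)$.*

**Proof.** We have

$$G(x^t)-G(x^{t-1})\le-\langle y^{t-1}+e^{t-1},u\rangle-\tfrac1\omega\|a\|_H^2.\tag{7}$$

For $\omega=2$, this follows by comparing $x^t$ with $x^{t-1}$ in (4). For $\omega=1$, it is the subgradient inequality, since the right side equals $\langle s^t,a^t\rangle$.

By (6) and $\|e^t\|\le\|\zeta\|$,

$$l(z^t)-l(z^{t-1})\le\langle y^{t-1}+\tfrac12e^t,\zeta\rangle+\mu\big(\|\zeta\|^2-\|e^t\|^2\big).$$

The last term of $\Lambda$ changes by $\langle y^{t-1},u-\zeta\rangle+r\|e^t\|^2$. Adding the three contributions gives

$$\Lambda^t-\Lambda^{t-1}\le-\tfrac1\omega\|a\|_H^2-\langle e^{t-1},u\rangle+\tfrac12\langle e^t,\zeta\rangle+\mu\|\zeta\|^2+(r-\mu)\|e^t\|^2.$$

Now substitute $e^t=e_++e_-$, $e^{t-1}=e_+-e_-$ and $\zeta=u-2re_-$. $\square$

The term $\langle e_+,e_-\rangle=\frac14(\|e^t\|^2-\|e^{t-1}\|^2)$ telescopes. The remaining terms are governed by

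$$E_0(\mu,p)=4(p-\mu)(\mu-r)-\tfrac14,\qquad E_1(\mu,p)=4(p-\mu)\mu(1-4r^2)-(\tfrac32-4\mu r)^2.$$

**Lemma 2.** *Let $\alpha>2$ and $p_*=\alpha/K(\alpha)$. There is $\mu\in[\frac14,\frac34]$ with $r<\mu<p_*$, $E_0(\mu,p_*)\ge0$ and $E_1(\mu,p_*)\ge0$.*

**Proof.** Expansion gives

$$E_1-E_0=(4\mu r-1)(2-4pr).$$

The second factor is positive at $p=p_*$, because $K(\alpha)>2$.

- For $\alpha\le\alpha_0$, we have $p_*=\frac12+r$. Take $\mu=\frac14+r$. Then $E_0=0$ and $4\mu r=r+4r^2\ge1$.
- For $\alpha_0\le\alpha\le3$, take $\mu=\alpha/4$. With $q=\alpha/(\alpha^2-4)\le1$, we have
$$p_*-\frac\alpha4=\frac q4,\qquad\frac\alpha4-r=\frac1{4q}.\tag{8}$$
Hence $E_0=E_1=0$.
- For $\alpha\ge3$, we have $p_*=3/(2+4r)$. Take $\mu=\frac34$. Then $p_*-\mu=\frac{3(1-2r)}{4(1+2r)}$, so $E_1=0$, and $4\mu r\le1$. $\square$

**Lemma 3.** *Let $\alpha>2$, $\mu\in[\frac14,\frac34]$ and $r<\mu<p$. Put*

$$A=p-\mu,\qquad\eta=\frac1\omega-p\kappa r,\qquad\beta=\frac14\Big(2\mu-r+\frac c{4A}\Big),\qquad\Psi^t=\Lambda^t+\beta\|e^t\|^2.$$

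*Then $\Psi^t\ge F(x^t)$ for $t\ge1$. Whenever Lemma 1 applies,*

$$\Psi^{t-1}-\Psi^t\ge\eta\|a\|_H^2+\frac{E_0(\mu,p)}{4A}\|e_+\|^2+\frac{E_1(\mu,p)}{4A}\|e_-\|^2.\tag{9}$$

**Proof.** By (5), $\frac1\omega\|a\|_H^2\ge\eta\|a\|_H^2+p\|u\|^2$. Completing the square gives

$$-A\|u\|^2+\langle u,-\tfrac12e_++ce_-\rangle\le\frac1{4A}\Big(\tfrac14\|e_+\|^2+c^2\|e_-\|^2-c\langle e_+,e_-\rangle\Big).$$

Insert both bounds in Lemma 1. The coefficient of $\langle e_+,e_-\rangle$ becomes $-4\beta$, which proves (9).

Smoothness of $l$ and $Dx^t-z^t=re^t$ give

$$\Lambda^t\ge F(x^t)-\tfrac12r^2\|e^t\|^2.\tag{10}$$

Since $c>0$ and $\mu>r$, we have $\beta>r/4>r^2/2$. Thus $\Psi^t\ge F(x^t)$. $\square$

We now prove the theorem. Take $\mu$ from Lemma 2 and $p\in(p_*,\alpha/(\omega\kappa))$. Both $E_0$ and $E_1$ increase strictly with $p$, so all three coefficients in (9) are positive.

**Part 1.** Since $\Psi^t\ge F_*$, summing (9) shows that $\|a^t\|_H^2$ and $\|e^t\|^2$ are summable. The set $\partial F(x^t)$ contains

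$$s^t+D^\top\nabla l(Dx^t)=D^\top\big(\nabla l(Dx^t)-\nabla l(z^t)+2e_-\big)-Ha.$$

By (5), $\|D\|^2\le\kappa r\|H\|$. Hence

$$\sqrt{V^t}\le\|H\|^{1/2}\Big(\|a\|_H+\sqrt{\kappa r}\,\big(r\|e_+\|+(2+r)\|e_-\|\big)\Big),\tag{11}$$

and $V^t$ is summable.

**Part 2.** Let $(x^t,z^t,y^t)\to(x^*,z^*,y^*)$ along a subsequence. Then $Dx^*=z^*$ and $y^*=\nabla l(z^*)$. By Part 1, $y^{t-1}+e^{t-1}\to y^*$ and $\|x^{t-1}-x^*\|_H\to0$ along the same subsequence. The optimality of $x^t$ in (4) and lower semicontinuity give, for every $x$,

$$G(x^*)+\langle y^*,Dx^*\rangle\le G(x)+\langle y^*,Dx\rangle+\tfrac12\|x-x^*\|_H^2.$$

Hence $-D^\top y^*\in\partial G(x^*)$. Comparing $x^t$ with $x^*$ in (4) also gives $\limsup G(x^t)\le G(x^*)$. Therefore $G(x^t)\to G(x^*)$ along the subsequence.

**Part 3.** Since $F(x^t)\le\Psi^1$, the sequence $x^t$ is bounded. So are $z^t=Dx^t-re^t$ and $y^t=\nabla l(z^t)$. By Part 2, the distance to $Z^*$ tends to zero.

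For the last claim, $\Psi^t$ is the value at the $t$-th iterate of the definable function

$$\Psi(x,z,y)=G(x)+l(z)+\langle y,Dx-z\rangle+\beta\alpha^2\|Dx-z\|^2.$$

One of its subgradients there is

$$\big(2D^\top(e_-+\beta\alpha e^t)-Ha,\ -2\beta\alpha e^t,\ re^t\big).$$

The step $(a,\zeta,e^t)$ and the triple $(a,e_+,e_-)$ determine each other linearly. This gives the required subgradient bound. Together with (9) and $H\succ0$, it also gives sufficient decrease. Part 2 supplies convergence of the values along a subsequence, so the cited descent theorem applies. $\square$

### 5.2 Proof of Theorem 2

**Reduction to one block.** Let $h=\alpha/\kappa$. By the *model iteration* we mean (3)–(4) with $D=I$, $H=hI$, a loss $l_0$, a regularizer $G_0$ and primal variable $\xi$.

Choose unit vectors $\mathbf v_1,\dots,\mathbf v_M$ with pairwise inner products $(\kappa-1)/(M-1)$. If $\kappa=M$, take $\mathbf v_m=1\in\mathbb R$. Their Gram matrix has norm $\kappa$, and $\mathbf v=\sum_m\mathbf v_m/\sqrt{M\kappa}$ is a unit vector. Set

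$$D_m=\mathbf v_m\otimes I,\qquad U=\mathbf v\otimes I,\qquad l(z)=l_0(U^\top z),\qquad g_m(x_m)=\tfrac1MG_0(\sqrt{M\kappa}\,x_m).$$

Then $\|\sum_m\Pi_m\|=\kappa$ and $D_m^\top U=\sqrt{\kappa/M}\,I$.

Map a model state $(\xi,z,y)$ to the state with $x_m=\xi/\sqrt{M\kappa}$ and central variables $Uz,Uy$. Then $Dx=U\xi$, and each party's objective in (4) is $1/M$ times the model objective. The update (3) commutes with the isometry $U$. It therefore suffices to make the model iteration fail.

**The case $\alpha\le2$.** Take $l_0(z)=-z^2/2$, let $G_0$ be the indicator of $\{0\}$, and let $y^0=1$. For $\alpha\le1$, the $z$-subproblem is unbounded below. For $1<\alpha\le2$, we get $z^{t+1}=-y^{t+1}=y^t/(\alpha-1)$. Thus $|\xi^t-z^t|\ge1$ for all $t\ge1$.

**Periodic trajectories.** Now let $\alpha>2$. Given a periodic sequence $(z^t,y^t)$ with $y^t$ nonconstant, put $\xi^t=z^t+r(y^t-y^{t-1})$. Let $G_0$ equal $-\frac\gamma2\|\xi\|^2$ on the convex hull of the $\xi^t$, and $+\infty$ elsewhere. We take $\gamma=0$ if $\omega=1$, and $\gamma<h$ sufficiently close to $h$ if $\omega=2$.

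Write $\hat p=h-\gamma/2$. When $\omega\kappa>K(\alpha)$, this choice gives $\hat p<p_*$.

Both subproblems are strongly convex. Hence the sequence is a failing trajectory as soon as $y^t=\nabla l_0(z^t)$ and

$$\langle\pi^t,\xi^t-\xi^{t-k}\rangle\ge0\quad\text{for all }t,k,\tag{12}$$

where $\pi^t=-(2y^{t-1}-y^{t-2})-h(\xi^t-\xi^{t-1})+\gamma\xi^t$.

Consider first the scalar sequence

$$y^t=\tfrac b2(-1)^t,\qquad z^t=\chi y^t.\tag{13}$$

With $v=\chi+2r$, we have $\xi^t=vy^t$ and $\pi^t=(3-2\hat pv)y^t$. The inner product in (12) is zero for even $k$. For odd $k$, it equals

$$J(\hat p)=b^2v\big(\tfrac32-\hat pv\big).$$

Taking $\chi=b=1$ and $l_0(z)=z^2/2$ gives a cycle whenever

$$\hat p\le\frac3{2+4r}.\tag{14}$$

This settles $\alpha\ge3$. For smaller $\alpha$, we combine (13) with a slow rotation.

**Lemma 4.** *Let $q\in(0,1]$, $\chi\in[0,1)$ and $b^2(1-\chi^2)=1-q^2$. Suppose that*

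$$J(\hat p)\ge0,\qquad\hat p<\tfrac q2+rq^2+J(\hat p),\qquad\hat p<q+rq^2+\tfrac\gamma2.\tag{15}$$

*Then, for every large even $n$, there is a loss $l_0$ on $\mathbb R^3$ with $1$-Lipschitz gradient for which the construction above gives a failing trajectory of period $n$.*

**Proof.** Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$. Put $\theta=2\pi/n$, $w=\exp(i\theta)$ and $\delta=1-w^{-1}$, and define

$$z^t=\Big(\frac{w^t}{|\delta|},\ \frac{\chi b}2(-1)^t\Big),\qquad y^t=\Big(-\frac{qw^t}{|\delta|},\ \frac b2(-1)^t\Big).$$

For $1\le k\le n-1$, let $S_k=\sin(k\theta/2)/\sin(\theta/2)\ge1$. Then $\langle y^t+y^{t-k},z^t-z^{t-k}\rangle=0$, and

$$\|z^t-z^{t-k}\|^2-\|y^t-y^{t-k}\|^2=(1-q^2)\big(S_k^2-\mathbf 1_{k\text{ odd}}\big)\ge0.$$

So (6) holds with all function values equal to zero, and $l_0$ exists.

It remains to check (12). In the complex coordinate, $\xi^t=(1-qr\delta)z^t$ and $\pi^t=\sigma\xi^t$, where

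$$\sigma=\frac{q(1-\delta^2)}{1-qr\delta}-h\delta+\gamma=q+\gamma-i\theta(h-rq^2)+O(\theta^2).$$

This coordinate contributes $|\xi^t|^2\big(\operatorname{Re}\sigma\,(1-\cos k\theta)+\operatorname{Im}\sigma\,\sin k\theta\big)$ to the inner product. Since $|\delta|=2\sin(\theta/2)$, the total is

$$\langle\pi^t,\xi^t-\xi^{t-k}\rangle=S_k\big(A_nS_k-C_n\cos(k\theta/2)\big)+J(\hat p)\mathbf 1_{k\text{ odd}},\tag{16}$$

where, as $n\to\infty$,

$$A_n=\tfrac12|1-qr\delta|^2\operatorname{Re}\sigma\to\frac{q+\gamma}2,\qquad C_n=-|1-qr\delta|^2\,\frac{\operatorname{Im}\sigma}{|\delta|}\to h-rq^2.$$

For $k\in\{1,n-1\}$, the value (16) is at least $A_n-|C_n|+J(\hat p)$. For all other $k$, we have $S_k\ge2\cos(\theta/2)\to2$. Thus (12) holds for large $n$ if

$$|h-rq^2|<\frac{q+\gamma}2+J(\hat p)\qquad\text{and}\qquad|h-rq^2|<q+\gamma.$$

If $h\ge rq^2$, these are the last two conditions in (15). Otherwise they follow from $rq^2<q/2$. $\square$

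**Lemma 5.** *Let $3r/2\le\nu<3/4$ and $E_1(\nu,p)=0$. For every $q\in(0,1]$, the parameters $\chi,b$ of Lemma 4 can be chosen so that $J(\hat p)\ge\nu(1-q^2)$ for all $\hat p\le p$.*

**Proof.** Take $\chi=(2\nu-3r)/(\frac32-4\nu r)$, which lies in $[0,1)$. For $v=\chi+2r$,

$$\nu(1-\chi^2)-v\big(\tfrac32-pv\big)=(p-\nu)v^2-\big(\tfrac32-4\nu r\big)v+\nu(1-4r^2).$$

The quadratic on the right has discriminant $-E_1(\nu,p)=0$. Its double root is $2\nu(1-4r^2)/(\frac32-4\nu r)$, which equals our $v$. Hence $J(p)=b^2\nu(1-\chi^2)=\nu(1-q^2)$. Finally, $J$ is nonincreasing. $\square$

**The case $2<\alpha\le\alpha_0$.** Take $q=1$ and $b=\chi=0$. Then (15) holds, because $\hat p<p_*=\frac12+r$.

**The case $\alpha_0<\alpha<3$.** Apply Lemma 5 with $\nu=\alpha/4$, $p=p_*$ and $q=\alpha/(\alpha^2-4)$. By (8),

$$\frac q2+rq^2+\frac\alpha4(1-q^2)=\frac{\alpha+q}4=p_*.$$

This gives the first two conditions of (15).

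For $\omega=2$, the third condition reads $h-\gamma<q+rq^2$, and it holds for $\gamma$ close to $h$. For $\omega=1$, it holds if $\frac\alpha4(1-q^2)\le\frac q2$. This inequality is equivalent to $(\alpha^2-3)(\alpha^2-8)\le0$, which is true for $\alpha_0<\alpha\le2\sqrt2$. $\square$

### 5.3 Proof of Theorem 3

On $I$, the function $\nu(q)$ increases from $1/\sqrt2$ to $3/4$. Thus $f_1$ increases and $f_2$ decreases to $3/(2+4r)$. In particular, $K_c(\alpha)\le2(\alpha+2)/3$. Expansion gives

$$E_1(\nu(q),p)=4\nu(q)(1-4r^2)\big(p-f_2(q)\big).\tag{17}$$

**Failure.** At $q=1/\sqrt2$, the inequality $f_1\le f_2$ reads

$$\Big(\frac1{\sqrt2}+\frac r2\Big)(1-4r^2)+3r\le\frac{17\sqrt2}{16}.$$

It holds because the left side increases on $[0,1/(2\sqrt2)]$ and equality holds at the right endpoint.

There are therefore two cases. Either $p_c=3/(2+4r)$, or $f_1(q)=f_2(q)=p_c$ at a point with $\nu(q)<3/4$. Let $\gamma=0$ and $\hat p=\alpha/\kappa<p_c$. In the first case, (14) gives a cycle. In the second, (17) and Lemma 5 give $J(\hat p)\ge q/2$, so (15) holds and Lemma 4 gives a cycle.

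Comparison with Theorem 1 now shows that $p_c\le p_*$, that is, $K(\alpha)\le K_c(\alpha)$.

**Choice of multipliers.** Suppose that $\kappa<K_c(\alpha)$, and choose $p\in(p_c,\alpha/\kappa)$. Let $q$ attain the minimum defining $p_c$, and write $\nu=\nu(q)$. Set

$$\mu=\frac{q+2rq^2}{1+q^2},\qquad\phi=1-\frac\mu\nu=1-\frac{2(1-q^2)(1+2rq)}{1+q^2}.$$

On $I$ we have

$$2(1-q^2)(1+2rq)\le2(1-q^2)(1+q/\sqrt2)\le\tfrac32\le1+q^2,$$

so $0\le\phi<1$. Direct substitution gives

$$4q(\mu-r)=1+\phi,\qquad f_1(q)-\mu=q^2(\mu-r).$$

Hence $\mu>r>1/4$, and

$$4\big(f_1(q)-\mu\big)B_0=\tfrac14(1+\phi)^2.\tag{18}$$

Since $f_1(q)\le p_c\le p_*$, it follows that $E_0(\mu,p_*)\ge0$. By (8), $\alpha/4$ is the larger root of the concave quadratic $E_0(\cdot,p_*)$. Therefore $\mu\le\alpha/4$, which means $B_1\ge B_0>0$.

Define

$$A_0=p-\mu,\qquad A_1=(1-\phi)p-\mu,\qquad c_0=-\tfrac12(1+\phi),\qquad c_1=c-\tfrac32\phi.$$

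By (18), $4A_0B_0>c_0^2$. By $\mu=(1-\phi)\nu$ and (17),

$$4A_1B_1-c_1^2=(1-\phi)^2E_1(\nu,p)>0.$$

For $S\in[0,1]$, let $A_S=(1-S)A_0+SA_1$ and $B_S=(1-S)B_0+SB_1$. Since $(A_0-A_1)(B_1-B_0)\ge0$,

$$4A_SB_S\ge4(1-S)A_0B_0+4SA_1B_1>(1-S)c_0^2+Sc_1^2.\tag{19}$$

**A two-step inequality.** Convexity gives $G(x^{t+1})-G(x^{t-1})\le\langle s^{t+1},a^{t+1}+a^t\rangle$. Use this in place of two consecutive copies of (7) in the proof of Lemma 1. For $t\ge2$, we obtain

$$\Lambda^{t+1}-\Lambda^{t-1}\le Q^{t+1}+Q^t+W^t,$$

where

$$W^t=\langle s^{t+1}-s^t,a^t\rangle=-\langle e_+^t+3e_-^t,u^t\rangle-\langle a^{t+1}-a^t,Ha^t\rangle.$$

Add $\phi/2$ times this inequality to $1-\phi$ times that of Lemma 1, and sum over $t=2,\dots,T$:

$$(1-\tfrac\phi2)(\Lambda^T-\Lambda^1)+\tfrac\phi2(\Lambda^{T+1}-\Lambda^2)\le\sum_{t=2}^T\big(Q^t+\tfrac\phi2W^t\big)+\tfrac\phi2(Q^{T+1}-Q^2).\tag{20}$$

**Negativity of the sum.** Put $\Gamma^t=\|a^t\|_H^2+\|e^t\|^2$. Consider any finitely supported sequence $(a^t,e^t)_{t\in\mathbb Z}$, with $u^t=Da^t$. Denote Fourier transforms by hats, and let $S=\sin^2(\theta/2)$.

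The terms $\langle e_+,e_-\rangle$ sum to zero. Up to a common phase, $\hat e_+=\cos(\theta/2)\hat e$ and $\hat e_-=i\sin(\theta/2)\hat e$. By Parseval's identity, $\sum_t(Q^t+\frac\phi2W^t)$ is at most the average over $\theta$ of

$$-(1-\phi S)\|\hat a\|_H^2+\mu\|\hat u\|^2-B_S\|\hat e\|^2+\sqrt{(1-S)c_0^2+Sc_1^2}\;\|\hat u\|\,\|\hat e\|.$$

By (5), the first two terms are at most $-A_S\|\hat u\|^2-(1-\phi)(1-p\kappa r)\|\hat a\|_H^2$. By (19) and compactness of $[0,1]$, there is $\epsilon_0>0$, independent of the sequence, such that

$$\sum_t\big(Q^t+\tfrac\phi2W^t\big)\le-\epsilon_0\sum_t\Gamma^t.$$

Apply this to the actual sequence $(a^t,e^t)$, set to zero outside $1\le t\le T$. The resulting sum differs from the right side of (20) by at most a constant times $\Gamma^1+\Gamma^2+\Gamma^T+\Gamma^{T+1}$. Bounding the left side of (20) from below with (10), we obtain

$$\epsilon_0\sum_{t=1}^T\Gamma^t\le C_0+C_1(\Gamma^T+\Gamma^{T+1}).\tag{21}$$

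Here $C_1$ depends only on the parameters. The constant $C_0$ depends only on the parameters, on $\Lambda^1,\Lambda^2,\Gamma^1,\Gamma^2$, and on the lower bound $F_*$.

**Removing the boundary terms.** Suppose first that $\operatorname{dom}G$ is bounded. From $\zeta^t+re^t=u^t+re^{t-1}$ and $\|\zeta^t\|\ge\|e^t\|$, we get

$$(1-r)\|e^t\|\le\|u^t\|+r\|e^{t-1}\|\qquad(t\ge2).$$

Since $r<1/2$, the sequence $\Gamma^t$ is bounded. By (21) it is then summable, and letting $T\to\infty$ gives $\epsilon_0\sum_t\Gamma^t\le C_0$.

For general $G$, fix $T\ge2$ and add to $G$ the indicator of a box containing $x^1,\dots,x^T$. The first $T$ iterates remain valid, and $F_*$ remains a lower bound. The run can be continued because the box is compact. The bounded case gives $\epsilon_0\sum_{t\le T}\Gamma^t\le C_0$ with the same $C_0$.

Thus $\Gamma^t$ is summable. Parts 1 and 2 follow from (11) and the limit argument of Section 5.1. $\square$

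### 5.4 Proof of Corollary 1

Every instance satisfies (5) with $\kappa=M$. If $\omega M\le2$, then $\omega M<K(\alpha)$ for all $\alpha>2$. The equation $K(\alpha)=\omega M$ gives $\alpha=\sqrt7$ if $\omega M=3$, and $\alpha=(3\omega M-4)/2$ if $\omega M\ge4$. The table now follows from Theorems 1–3, using $K_c<10/3$.

For a fixed data set, sufficiency follows from Theorem 1. For necessity, take $G=0$ and $l=\|\cdot\|^2/2$. Then (4) gives

$$u^{t+1}=-r\sum_m\Pi_m(y^t+e^t).$$

Let $\mathbf v$ be an eigenvector of $\sum_m\Pi_m$ with eigenvalue $\kappa$. It lies in the range of $D$. There is a trajectory with

$$z^t=y^t=w^t\mathbf v,\qquad Dx^t=\big(1+r(1-w^{-1})\big)w^t\mathbf v$$

whenever $w\ne0$ is a real root of

$$(w-1)\big((\alpha+1)w-1\big)+\kappa(2w-1).$$

At $w=-1$, this polynomial equals $2(\alpha+2)-3\kappa$. If $\alpha\le(3\kappa-4)/2$, it therefore has a root $w\le-1$, and $Dx^t-z^t\not\to0$. $\square$

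**Losses that are sums over samples.** For $\kappa=M$, the reduction in Section 5.2 has $l=l_0$. The example for $\alpha\le2$ and the cycle (14) use the losses $\mp z^2/2$, and they account for every entry of the table except $\sqrt7$. With $q=1$, the trajectory of Lemma 4 is interpolated by $l_0=-\|z\|^2/2$. For $M=3$, that lemma applies whenever $\alpha>2$ and $\alpha/3<\frac12+\frac1\alpha$, that is, $2<\alpha<(3+\sqrt{57})/4$. This proves the claim in Section 4.

### 5.5 Proof of Theorem 4

**Upper bound.** Apply Lemma 3 with $\omega=2$, $\kappa=M$, $\alpha=6M$, $\mu=3/4$ and $p=2$. Then $r\le\kappa r=1/6$, and the coefficients in (9) are

$$\eta=\tfrac16,\qquad\frac{E_0}{4A}=\tfrac7{10}-r\ge\tfrac12,\qquad\frac{E_1}{4A}=\tfrac3{10}(1-2r)(1+8r)\ge\tfrac3{10}.$$

By (11) and the Cauchy–Schwarz inequality, for every $t\ge1$,

$$V^t\le\|H\|\Big(6+\tfrac16\big(2r^2+\tfrac{10}3(2+r)^2\big)\Big)(\Psi^{t-1}-\Psi^t)\le9\|H\|(\Psi^{t-1}-\Psi^t).$$

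We have $\Psi^0=F(x^0)$, $\Psi^t\ge F_*$ and $\|H\|=6M\max_m\|D_m\|^2$. Summing and undoing the normalization gives

$$\sum_{t\ge1}V^t\le54\,ML\Delta\max_m\|D_m\|^2,$$

which implies the bound on $T(\epsilon)$.

**Lower bound.** We work in the original units. Let $D_m=1$, $g_m=0$ and $b=\sqrt{2\epsilon/M}$. Let $l$ be the Huber loss, equal to $Lz^2/2$ for $|z|\le b/L$ and to $b|z|-b^2/(2L)$ otherwise. Then $F_*=0$, and $l$ is affine on the set $\{z>0:l(z)\ge\epsilon/(ML)\}$.

Start at $Dx^0>0$ with $F(x^0)=\Delta$. While $Dx^t$ stays in this set, the updates give

$$z^t=Dx^t,\qquad y^t=b,\qquad x_m^{t+1}=x_m^t-b/\rho.$$

Hence $F(x^t)=\Delta-2\epsilon t/\rho$ and $V^t=2\epsilon$. Since $\epsilon/(ML)\le\Delta/2$, this continues for all $t\le\rho\Delta/(4\epsilon)$. The last assertion follows from $\tau_M/M\ge\sqrt7/3>4/5$. $\square$
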